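# Sparse Fourier Transform of Generalized $q$-ary Functions with Arbitrary Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized $q$-ary function is a function on $\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$, a set of size $N=\prod_i q_i$. The GFast algorithm of Tsui, Talreja and Aghazadeh computes its $S$-sparse Fourier transform in time nearly linear in $S$, provided that the support and the phases are random. For arbitrary spectra, the best running time we know of in the literature is quadratic in $S$, already on $\mathbb Z_4^n$.

We present WFast, which recovers every $S$-sparse spectrum over bounded alphabets from nonadaptive samples. It runs in time $S^{9/8}\,\mathrm{polylog}\,N$ when no $q_i$ is divisible by $8$ or by the square of an odd prime. This covers the DNA and protein alphabets. For all bounded alphabets the exponent is below $1.626$.

A noise-robust version handles alphabets of any size, arbitrary values and adversarial noise, and gives an $\ell_2/\ell_2$ guarantee in time $S^{1+o(1)}$ when $S=N^{\Omega(1)}$. It needs only certain residues of the frequencies to be random, and it needs no assumption at all when the $q_i$ are squarefree.

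## 1 Introduction

Models of biological sequences and tabular data take inputs whose positions range over alphabets of different sizes. Such a model is a function on $G=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$, with Fourier expansion

$$f(x)=\sum_{k\in G}F[k]\,\chi_k(x),\qquad \chi_k(x)=e\Big(\sum_i k_ix_i/q_i\Big),\qquad e(\theta)=e^{2\pi \mathrm i\theta}.$$

When $F$ has $S$ nonzero entries, GFast [1] finds them from $O(Sn)$ samples in time $O(Sn\log N)$. Its guarantee requires a uniformly random support and coefficients of equal modulus and random phase. With noise it also requires bounded alphabets, and [1] leaves large alphabets open.

The support assumption is a real restriction. Take $G=\mathbb Z_4^n$ and $f=g+h$, where $g$ has $S/2$ generic frequencies and $h$ has $S/2$ frequencies whose coordinates are all even. Then $h(x)$ depends only on $x\bmod 2$, so the samples must meet at least $S/2$ residues modulo $2$. A subgroup that does so has at least $S^2/4$ elements. A set of subset sums $\{\sum_i t_iv_i:t_i\in\{0,1\}\}$ does so with $O(S)$ elements, but subtracting $g$ on it term by term takes quadratic time, even after $g$ is known.

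We reduce this cost in two steps. Slightly enlarging the sample set lets us cancel most terms of $g$ exactly while preserving $h$. The remaining terms are sparse in one of a few tensor-product bases, which we select with a covering code.

### 1.1 Contributions

- **Arbitrary spectra.** WFast removes the assumptions on the support and the values from the noiseless theorem of [1], for all bounded alphabets (Theorem 1). The exponent of $S$ in its running time is $9/8$ for any mixture of the sizes $2,\dots,7,12,20$, among others. It is $9/7$ for all sizes up to $15$ and $7/5$ for all sizes up to $26$. These three bounds do not use fast matrix multiplication.
- **Arbitrary alphabet sizes and noise.** NR-WFast gives an $\ell_2/\ell_2$ guarantee in almost linear time, uniformly in the alphabets (Theorem 2). It also gives exact recovery under Gaussian noise with no bound on the $q_i$ (Corollary 1).
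- **A faster decoder in the original model.** The running time of GFast can be reduced to $O(S(n+\log S))$ with the same samples (Proposition 1). For bounded alphabets this is linear in the size of the output.

### 1.2 Related Work

GFast belongs to a family of peeling decoders for random supports that includes FFAST [2], SPRIGHT [3] and $q$-SFT [4]. For arbitrary supports, nearly linear time is known in one dimension [5], in constant dimension [6] and on the Boolean cube [7, 8]. In general dimension, $O(S\log S\log N)$ samples suffice if time nearly linear in $N$ is allowed [9].

The closest work concerns $\mathbb Z_{2^a}^n$. Kapralov, Velingker and Zandieh [10] recover exactly sparse spectra in time $S^3\,\mathrm{polylog}\,N$. Bringmann et al. [11] improve this to $S^2\,2^{O(\sqrt{\log S\log\log N})}\,\mathrm{polylog}\,N$ and identify subtraction as the bottleneck. Both algorithms are deterministic and adaptive. Cheraghchi and Lyu [12] obtain a nonadaptive $\ell_2/\ell_2$ guarantee in time $S^{7/2}\,\mathrm{polylog}\,N$, with fewer samples than we use. They also treat powers of any fixed base and leave large prime factors open.

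We use several known tools:

- random linear hashing [8], and location of frequencies by phases [5];
- splitting frequencies by residues [10], and random weights against cancellation [13];
- covering codes to organize a search [14], and evaluation by matrix multiplication [15];
- the chain-rule rates of Slepian and Wolf [17];
- the Taylor-series nonuniform FFT [18], and iteration with pruning [19].

The new ingredients are the subtraction method (Lemmas 2(a) and 3) and an isolation bound that is uniform in the alphabets (Proposition 2).

## 2 Problem Setup

We have query access to $f:G\to\mathbb C$. Queries, exact complex arithmetic, comparisons, roots of unity and arguments have unit cost. Logarithms are to base $2$. We write $\|\cdot\|$ for the Euclidean norm and $F_K$ for the restriction of $F$ to a set $K$. A *term* is a multiple of a character.

Let $\mathbf m$ be a vector with $m_i\mid q_i$, and put

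$$H=\prod_i (q_i/m_i)\mathbb Z_{q_i},\qquad G'=G/H=\prod_i\mathbb Z_{q_i/m_i}.$$

The *class* of a frequency $k$ is $u=k\bmod\mathbf m$. Two characters agree on $H$ exactly when they have the same class. Grouping terms by class gives

$$f=\sum_u\chi_uf_u,\qquad f_u=\sum_{k\equiv u}F[k]\,\chi_{k-u}.\tag{1}$$

Each $f_u$ is constant on cosets of $H$, so it is a generalized $q$-ary function on $G'$.

Theorem 1 assumes only sparsity. Section 4 uses the following condition on the set $K$ of frequencies to be recovered. Let $\bar q_i$ be $q_i$ divided by the product of its distinct prime factors.

**Assumption 1.** $K=\{k^1,\dots,k^S\}$, where the residues $k^j\bmod\bar{\mathbf q}$ are independent and uniform. Alternatively, $K$ is a uniformly random $S$-subset of $G$. Everything else about $f$ may be chosen by an adversary who sees these random choices but not the algorithm's coins.

If all $q_i$ are squarefree, then $\bar{\mathbf q}=(1,\dots,1)$ and every $K$ qualifies.

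## 3 WFast: Noiseless

For WFast we fix a constant $q$ with $q_i\le q$ for all $i$. The notation $\tilde O$ hides a polynomial in $\log(NS/\beta)$, where $\beta$ is the failure probability. The polynomial and all constants may depend on $q$. "With high probability" means that any failure probability $\beta'$ can be reached at a cost polynomial in $\log(1/\beta')$.

### 3.1 Sampling and Aliasing

A *box* is an indexed family of points

$$A=\Big\{x_0+\sum_i t_iv_i:\ 0\le t_i<p_i\Big\},$$

where each *length* $p_i\le q$ is prime and the order of the *direction* $v_i$ is a power of $p_i$. Its size is $|A|=\prod_ip_i$.

For $1\le\sigma\le\tau$, a *$(\sigma,\tau)$-scheme* for $G$ is the following. Given $s$ and $\beta$, it draws all its coins in advance, including $\tilde O(1)$ boxes of size $O(s^\sigma)$. From the values of $f$ on these boxes it computes at most $s$ terms in time $\tilde O(s^\tau)$. For every fixed $f$ with at most $s$ terms, it returns $f$ with probability at least $1-\beta$. A run that would exceed the time or output limit returns $0$.

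We construct schemes recursively. Fix a prime $p\mid N$ and take $m_i=\gcd(p,q_i)$, so that $H=\{x:px=0\}$. Every box in $G'$ lifts to a box in $G$, since each Sylow subgroup of $G$ maps onto the corresponding subgroup of $G'$.

A *hash* with $B=p^b$ bins consists of independent uniform elements $y_1,\dots,y_b\in H$. It sends the class $u$ to the bin $(\chi_u(y_i))_{i\le b}$, so two distinct classes collide with probability $1/B$. For any $x$, one FFT of the samples $f(x+\sum_it_iy_i)$ gives, for every bin, the value

$$\sum_{u\text{ in the bin}}\chi_u(x)f_u(x).\tag{2}$$

### 3.2 Bin Detection and Recovery

The decoder keeps an estimate $\hat f$ and repairs it one class at a time. To repair class $u$, it runs a scheme for $G'$ on $f_u$. It therefore needs $f_u$ on the boxes of that scheme, which we call *inner boxes*.

Suppose that every other class in the bin of $u$ is correctly estimated. Then (2) equals $\chi_uf_u+g$ for a known list $g$ of *foreign* terms, that is, terms outside class $u$. We call the removal of $g$ *extraction*.

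**Definition 1.** Extraction has exponents $(\sigma,\sigma',\tau')$, where $\sigma\le\sigma'\le\tau'$, if the following holds for every $z\ge1$ and every box $A$ in $G'$ of size $O(z^\sigma)$.

1. One can draw $\tilde O(1)$ boxes in $G$ of size $O(z^{\sigma'})$, all of whose points reduce modulo $H$ to points of $A$.
2. Fix any class $u$, any function $h$ on $G'$ and any list $g$ of at most $z$ foreign terms. From $u$, $g$ and the values of $\chi_uh+g$ on these boxes, one can compute $h$ on $A$ in time $\tilde O(z^{\tau'})$, with high probability.

We extract by *thinning*. We add directions from $H$ to a lift of $A$ and average over them against $\overline{\chi_u}$. This preserves $\chi_uh$ and deletes most foreign terms. The survivors are then evaluated on the box and subtracted.

### 3.3 Peeling Decoder

Small classes are peeled first. Once they are correct, few classes remain, so the hashes can shrink as the inner boxes grow.

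**Algorithm 1 (one level of WFast).** Set $\hat f=0$. For each power of two $z=1,2,4,\dots$ with $z<2s$:

1. Draw the scheme for $G'$ with sparsity $z$. Draw $O(\log(Ns/\beta))$ hashes with $B$ bins, where $8s/z\le B<8ps/z$.
2. Find the set $\mathcal U$ of classes for which $f_u-\hat f_u$ is nonzero somewhere on the inner boxes.
3. For each $u\in\mathcal U$, choose a hash in which the bin of $u$ has no other class of $\mathcal U$ and at most $z$ foreign terms of $\hat f$. Extract $f_u$ on the inner boxes.
4. For all $u\in\mathcal U$, replace $\hat f_u$ by the output of the inner scheme.

Let $2\gamma=\omega(1,2,1)$ be the exponent for multiplying an $r\times r^2$ matrix by an $r^2\times r$ matrix. It satisfies $3\le2\gamma<3.252$, where the upper bound is from [16].

**Theorem 1.** *Let $q$ be fixed and let all $q_i\le q$. For every $f$ with at most $S$ nonzero Fourier coefficients, WFast recovers $F$ exactly with probability at least $1-\beta$. It uses $\tilde O(S^\sigma)$ nonadaptive samples and $\tilde O(S^\tau)$ time, with the following exponents.*

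| | Alphabets | $\sigma$ | $\tau$ |
|---|---|---|---|
| (a) | no $q_i$ divisible by $8$ or by the square of an odd prime | $9/8$ | $9/8$ |
| (b) | all $q_i\le15$ | $6/5$ | $9/7$ |
| (c) | all $q_i\le26$ | $6/5$ | $7/5$ |
| (d) | all $q_i\le q$ | $4/3$ | some $\tau(q)<\gamma<1.626$ |

*Proof.* See Appendix A.1.

On inputs that GFast already handles, a simpler change gives a faster decoder.

**Proposition 1.** *Consider noiseless GFast with $O(1)$ subsampling groups of $O(S)$ bins each, over any alphabets. Whenever it classifies bins correctly, its output can be computed from the same $O(Sn)$ samples in time $O(S(n+\log S))$, with failure probability $O(1/N)$.*

*Proof.* See Appendix A.2.

## 4 WFast: Noise Robust

From now on the alphabets are arbitrary and constants do not depend on them. Let $Z$ be the current estimate of $F$, let $R=F-Z$, and let $r$ be the function with transform $R$.

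Fix positive integers $d,D,X$, and suppose for now that no $q_i$ is divisible by $p^2$ for a prime $p\le X$. For each integer $b=\prod_pp^{e_p}\le X$, *design $b$* has the following independent directions $v_i$ and lengths $L_i$:

- for each $p\mid b$, $de_p$ *aliasing* directions of length $p$, uniform in the Sylow $p$-subgroup;
- $d$ *long* directions of length $L=\lceil X/b\rceil$, uniform in $G$;
- $D$ *short* directions of length $40$, uniform in $G$.

The design has at most $(2X)^d40^D$ points. Write $\chi_k(v_i)=e(\theta_i(k))$ and $\mathcal D_L(\theta)=L^{-1}\sum_{0\le t<L}e(t\theta)$. A normalized FFT of $r(x+\sum_it_iv_i)$ gives the bin values

$$U_j(x)=\sum_kR[k]\,W_j(k)\,\chi_k(x),\qquad W_j(k)=\prod_i\mathcal D_{L_i}\big(\theta_i(k)-j_i/L_i\big).$$

The *home bin* $j(k)$ is obtained by rounding each $\theta_i(k)$ to a nearest multiple of $1/L_i$. The interference at $k$ is

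$$V_b(k)=\sum_{k'\ne k}|R[k']|^2\,\frac{|W_{j(k)}(k')|^2}{|W_{j(k)}(k)|^2}.$$

Call $k$ *heavy* if $R[k]\neq0$ and $|R[k]|^2\ge X^{-d}\|R\|^2$. Different heavy frequencies may need different designs. The next proposition shows that these $X$ designs are enough.

**Proposition 2.** *For every $R$, one can assign an integer $b(k)\le X$ to each heavy $k$, depending only on $R$, $k$ and $d$, so that*

$$\sum_{k\text{ heavy}}\mathbb E\,V_{b(k)}(k)\le2X\cdot11^d\,(3/4)^D\,\|R\|^2.$$

*Proof.* See Appendix A.3.

NR-WFast first uses (1) to split $f$ into classes. In each class it tries all designs, reads one candidate frequency from every bin, estimates its coefficient, updates $Z$ and repeats.

**Theorem 2.** *Let the $q_i\ge2$ be arbitrary, let $K$ satisfy Assumption 1, and let $\epsilon,\eta,\beta\in(0,1/2)$. Put $\Lambda=\log(N/(\epsilon\eta\beta))$. With probability at least $1-\beta$, NR-WFast returns an $S$-sparse $\hat F$ with*

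$$\|F-\hat F\|\le(1+\epsilon)\|F_{K^c}\|+\eta\|F\|.$$

*Its samples are nonadaptive, and its sample and time complexities are*

$$S\cdot2^{O(\sqrt{\log S\,\log\Lambda})}\,(\Lambda/\epsilon)^{O(1)}.$$

*If the $q_i$ are squarefree, this holds for every $f$, with $K$ the set of its $S$ largest coefficients.*

*Proof.* See Appendix A.4.

**Corollary 1.** *Let $F$ be supported on a set $K$ satisfying Assumption 1, with values in $\mathcal X=\{\rho\,e(j/\kappa):0\le j<\kappa\}$. Suppose that every query, including a repeated one, has independent $\mathcal{CN}(0,\nu^2)$ noise. Suppose that $\rho,\kappa,\nu$ are known and that $\kappa$ and $S\rho^2/\nu^2$ are constants. Then $F$ can be recovered exactly with probability at least $1-\beta$, over any alphabets, at the cost in Theorem 2 with constant $\epsilon$ and $\Lambda=\log(N/\beta)$.*

*Proof.* See Appendix A.5.

## 5 Conclusion and Future Work

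For the DNA and protein alphabets, dropping all assumptions on a sparse spectrum costs at most a factor $S^{1/8}\,\mathrm{polylog}\,N$. With squarefree alphabets or random residues, almost linear time is possible for any alphabet sizes and adversarial noise.

We have not reached almost linear time for arbitrary spectra on $\mathbb Z_4^n$, and Theorem 1 does not cover noise. The logarithmic factors are large, and on uniformly random supports GFast uses fewer samples than either algorithm here. Closing these gaps and testing the algorithms in practice remain open.

## A Appendix

### A.1 Proof of Theorem 1

Lemma 1 reduces recovery to extraction. Lemma 2 evaluates known terms on a box, and Lemma 3 combines this with thinning.

**Lemma 1.** *If $G'$ has a $(\sigma,\tau)$-scheme and extraction has exponents $(\sigma,\sigma',\tau')$, then Algorithm 1 is a $(\sigma',\max(\tau,\tau'))$-scheme for $G$.*

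*Proof.* Each stage uses fresh coins. We prove the following invariant at the start of stage $z$: if $f_u$ has at most $z/2$ terms then $\hat f_u=f_u$, and otherwise $\hat f_u$ has at most $z/2$ terms. It holds for $z=1$. It implies that $\hat f$ has at most $s$ terms and that $|\mathcal U|\le2s/z\le B/4$.

*Step 2.* Lift each inner box $A$ to $G$, with points $x_{A,t}$. For $y\in H$, define

$$\phi(y)=\sum_A\lambda_A\sum_t\Big(\prod_i\lambda_{A,i}^{t_i}\Big)(f-\hat f)(y+x_{A,t}).$$

By (1), $\phi=\sum_u\Phi[u]\chi_u$ on $H$, where

$$\Phi[u]=\sum_A\lambda_A\sum_t\Big(\prod_i\lambda_{A,i}^{t_i}\Big)\chi_u(x_{A,t})\,(f_u-\hat f_u)(x_{A,t}).$$

The monomials in the $\lambda$'s are distinct and have degree $O(\log 2s)$. Thus $\Phi[u]$ is a nonzero polynomial exactly when $u\in\mathcal U$. Choose the $\lambda$'s independently and uniformly from a set of $\mathrm{poly}(s/\beta)$ roots of unity. By the Schwartz–Zippel lemma, $\Phi$ has support $\mathcal U$ with high probability.

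The contribution of one term of $\hat f$ to $\Phi$ is a sum of $\tilde O(1)$ products of geometric sums. Hence the bins of $\phi$ under all hashes, at the offsets $0$ and $(q_i/p)\mathbf e_i$ for $p\mid q_i$, can be computed in time $\tilde O(Bz^\sigma+s)$. Here $\mathbf e_i$ is the $i$-th unit vector.

If a bin contains exactly one class $u\in\mathcal U$, the ratios of its values are $e(u_i/p)$ and reveal $u$. Let every nonzero bin vote for the class read in this way, provided that this class hashes to the bin. Any fixed class shares its bin with a different member of $\mathcal U$ with probability at most $1/4$. By Hoeffding's inequality and a union bound over at most $N$ classes, with high probability this happens to each class in fewer than half of the hashes. The classes with a majority of votes are then exactly $\mathcal U$.

*Step 3.* The bin of $u$ contains at most $s/B\le z/8$ foreign terms in expectation. So each hash is suitable with probability at least $1-1/4-1/8$, and with high probability every $u\in\mathcal U$ has a suitable hash. Counting terms per class and per bin finds these hashes in time $\tilde O(s)$.

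Every other class $u'$ in the chosen bin satisfies $f_{u'}=\hat f_{u'}$ on the inner boxes. The extraction boxes reduce to the inner boxes modulo $H$, so on them (2) equals $\chi_uf_u+g$, as Definition 1 requires. These boxes do not depend on $u$. Adding the hash directions to them gives $\tilde O(1)$ boxes of size $O(Bz^{\sigma'})$ that serve all classes.

*Step 4.* There are at most $s$ nonempty classes. With high probability, for each of them with at most $z$ terms, the inner scheme is correct on both $f_u$ and the old $\hat f_u$. If such a class is in $\mathcal U$, it is repaired. If it is not, these two functions give the inner scheme identical inputs, so they were already equal. Empty classes never belong to $\mathcal U$, and all estimates have at most $z$ terms. This restores the invariant. The last stage has $z\ge s$, so it ends with $\hat f=f$.

A stage takes time $\tilde O\big((s/z)(z^{\sigma'}+z^{\tau'}+z^\tau)\big)$, and its boxes have size $O(sz^{\sigma'-1})$. Since $z<2s$ and all exponents are at least $1$, the claimed bounds follow. ∎

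For a prime power $p^a$ with $a\ge2$, define

$$E_{p^a}(y)=\frac{(a-1)\log p-h_2(y)-y\log(p^{a-1}-1)}{\log p},$$

where $h_2$ is binary entropy. The numerator is the relative entropy of $\mathrm{Bernoulli}(y)$ with respect to $\mathrm{Bernoulli}(1-p^{1-a})$.

Let $Q$ be a fixed common multiple of the $q_i$. Call a pair $0\le\alpha_1\le\alpha_2<1$ *admissible* if, for every $p^a$ exactly dividing $Q$ with $a\ge2$, some $y_p\in(0,\alpha_2]$ has $E_{p^a}(y_p)\le\alpha_1$.

The *type* of a frequency $k$ in direction $v_i$ is $\chi_k(p_iv_i)$. For a given list of terms, a direction is *active* if the terms do not all have the same type in it.

**Lemma 2.** *Let $g$ be a list of $z$ terms and let $A$ be a box. Let $A_*$ be the product of the lengths of the active directions.*

*(a) For an admissible pair, $g$ can be evaluated on $A$ in time $\tilde O(|A|A_*^{\alpha_1}+zA_*^{\alpha_2})$, with high probability.*

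*(b) If $T\ge\max(|A|,z)$, then $g$ can be evaluated on $A$ in time $\tilde O(Tz^{\gamma-1+o(1)})$.*

*Proof.* (a) On $A$, the character $\chi_k$ is a multiple of

$$\bigotimes_i\,(1,\zeta_i,\dots,\zeta_i^{p_i-1}),\qquad\zeta_i=\chi_k(v_i).$$

Its type $\zeta_i^{p_i}$ is a $p_i^{a-1}$-th root of unity, where $p_i^a$ exactly divides $Q$. In particular, directions with $a\le1$ are never active.

For a fixed type $w_i$, the $p_i$ solutions of $\zeta^{p_i}=w_i$ give an orthogonal basis of $\mathbb C^{p_i}$. A word $w=(w_i)_i$ of types therefore defines a tensor-product basis for functions on $A$. Coordinates in this basis are converted to values in time $\tilde O(|A|)$, one direction at a time. If the types of $k$ differ from $w$ in $r'_p$ directions of length $p$, then $\chi_k$ has at most $\prod_pp^{r'_p}$ nonzero coordinates. These can be listed in $\tilde O(1)$ time each.

Draw $w$ uniformly in the active directions, and use the common type elsewhere. Let $r_p$ be the number of active directions of length $p$. For a fixed $k$, the counts $r'_p$ are independent with law $\mathrm{Bin}(r_p,1-p^{1-a})$. The standard bound $\binom rj\ge2^{rh_2(j/r)}/(r+1)$ gives

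$$\Pr\big[r'_p=\lfloor y_pr_p\rfloor\big]=\Omega\big(p^{-r_pE_{p^a}(y_p)}/(r_p+1)\big).$$

So with probability at least $A_*^{-\alpha_1}/\tilde O(1)$, the character has at most $A_*^{\alpha_2}$ nonzero coordinates.

With high probability, a list of $\tilde O(A_*^{\alpha_1})$ random words contains such a word for every term. Exhaustive search finds these words in time $\tilde O(zA_*^{\alpha_1})$, which is within the bound because $\alpha_1\le\alpha_2$. Add each term to the coordinate array of its word, convert all arrays to values, and sum them.

(b) Split the directions into two groups, each spanning $O(\sqrt T)$ points. The values of $g$ form the product of an $O(\sqrt T)\times z$ matrix and a $z\times O(\sqrt T)$ matrix. Cut this into $O(T/z)$ products with dimensions $\sqrt z,z,\sqrt z$, each costing $z^{\gamma+o(1)}$. Forming the matrices costs $\tilde O(z\sqrt T)$, which is within the bound because $\gamma\ge3/2$. ∎

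**Lemma 3.** *Let $\sigma\ge1$ and $0\le\ell<1$.*

*(a) For an admissible pair, extraction has exponents*

$$\big(\sigma,\ \sigma+\ell,\ \max\{\sigma+\ell,\ \sigma(1+\alpha_1),\ 1-\ell+\sigma\alpha_2\}\big).$$

*(b) Extraction has exponents $(\sigma,\sigma+\ell,\tau')$ whenever $\tau'\ge\sigma+\ell$ and $\tau'>\sigma+(1-\ell)(\gamma-1)$.*

*(c) For $p=2$ and the alphabets of Theorem 1(a), extraction has exponents $(1,9/8,9/8)$.*

*Proof.* For $y_1,\dots,y_c\in H$, consider the operator that replaces a function $\psi$ by

$$x\longmapsto p^{-c}\sum_{t\in\{0,\dots,p-1\}^c}\psi\Big(x+\sum_it_iy_i\Big)\,\overline{\chi_u\Big(\sum_it_iy_i\Big)}.\tag{3}$$

It fixes $\chi_uh$. It fixes $\chi_k$ if $\chi_{k-u}(y_i)=1$ for all $i$, and it sends $\chi_k$ to zero otherwise. Computing it on a lift of $A$ uses a box of size $p^c|A|$. Subtracting the surviving foreign terms and dividing by $\chi_u$ then gives $h$ on $A$.

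(a), (b) Choose the $y_i$ independently and uniformly, with $z^\ell\le p^c<pz^\ell$. Each foreign term survives with probability $p^{-c}$. By Markov's inequality, at most $2z^{1-\ell}$ survive with probability at least $1/2$. Draw $\tilde O(1)$ independent copies and use one with the fewest survivors. Lemma 2 gives both time bounds.

(c) Now $H=\{x:2x=0\}$ and the alphabets of $G'$ are squarefree. Let $A$ have $r$ directions of length $2$, so that $2^r\le|A|=O(z)$. These directions have order at most $2$ in $G'$. Applying a uniformly random matrix in $\mathrm{GL}_r(\mathbb F_2)$ to them therefore only permutes the points of $A$.

Do this, and lift the new directions to $v_1,\dots,v_r\in G$ with $4v_i=0$. Apply (3) with $c=\lfloor r/8\rfloor$ and $y_i=2v_i\in H$.

Since $2H=0$, the map $v\mapsto\chi_{k-u}(2v)$ is a well-defined homomorphism from the Sylow $2$-subgroup of $G'$ to $\{\pm1\}$. Hence the sign vector $(\chi_{k-u}(2v_i))_{i\le r}$ is either all ones for every matrix, or uniform among the other $2^r-1$ sign vectors.

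Terms of the first kind have the same type as $u$ in every direction. Lemma 2(a), with $A_*=1$, evaluates them in time $\tilde O(z)$.

A term of the second kind survives with probability at most $2^{-c}$. Taking the best of $\tilde O(1)$ copies leaves at most $2^{1-c}z$ of them, with high probability. Every survivor has the type of $u$ in the first $c$ directions, so $A_*\le2^{r-c}$.

The pair $(1/7,2/7)$ is admissible, because $E_4(2/7)=1-h_2(2/7)<0.137<1/7$. Evaluating the survivors therefore costs

$$\tilde O\big(z\,2^{(r-c)/7}+z\,2^{-c}\,2^{2(r-c)/7}\big)=\tilde O(z\,2^{r/8})=\tilde O(z^{9/8}).$$

The enlarged boxes have size $2^c|A|=O(z^{9/8})$. ∎

*Proof of Theorem 1.* The trivial group has a $(1,1)$-scheme that takes one sample. We reach $G$ from it by applying Lemma 1 once for each prime factor of $\mathrm{lcm}(q_1,\dots,q_n)$, counted with multiplicity and taken in any order. The number $J$ of steps is bounded in terms of $q$.

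An admissible pair remains admissible for all the quotients. Using Lemma 3(a) with $\ell=0$ at every step thus gives a $(1,1+\alpha_2)$-scheme. In cases (a)–(c) we use this scheme for $G'$ with $p=2$, and thin only in the last step. If $N$ is odd, the last step is omitted. We need the following values.

| $E_4(2/7)$ | $E_9(2/7)$ | $E_8(0.48)$ | $E_8(2/5)$ | $E_{25}(2/5)$ | $E_{16}(3/5)$ |
|---|---|---|---|---|---|
| $<0.137$ | $<0.276$ | $<0.241$ | $<0.396$ | $<0.238$ | $<0.345$ |

(a) The pair $(0,0)$ is admissible for $G'$. Finish with Lemma 3(c).

(b) The prime powers with exponent at least $2$ that can occur in $G'$ are $4$ and $9$. So $(2/7,2/7)$ is admissible, and $G'$ has a $(1,9/7)$-scheme. For $G$, use the pair $(2/7,0.48)$ and $\ell=1/5$. The time exponent is $\max\{6/5,9/7,1.28\}=9/7$.

(c) The corresponding prime powers in $G'$ divide $8$, $9$ or $25$, so $(2/5,2/5)$ is admissible. For $G$, use $(2/5,3/5)$ and $\ell=1/5$. The time exponent is $7/5$.

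(d) In step $j=1,\dots,J$, use Lemma 3(b) with $\ell_j=4^{j-J-1}$. The incoming sample exponent is $1+\sum_{i<j}\ell_i\le1+\ell_j/3$. Since $\gamma\ge3/2$,

$$1+\ell_j/3+(1-\ell_j)(\gamma-1)\le\gamma-\ell_j/6.$$

All sample exponents are at most $4/3$. We may therefore take $\tau=\gamma-\ell_1/7$. ∎

### A.2 Proof of Proposition 1

For each bin, GFast holds values $U_0,\dots,U_n$ taken at the offsets $0,\mathbf e_1,\dots,\mathbf e_n$. A singleton with frequency $k$ has $U_i=U_0\,e(k_i/q_i)$. Draw $w_i$ independently and uniformly from $\{0,\dots,N^3-1\}$, and put

$$\lambda_i=(1+w_i/N^3)\prod_{j<i}(4q_j)^{-1}.$$

Store only $U_0$ and $U_*=\sum_{i\ge1}\lambda_iU_i$. By linearity, the weighted sum can be formed on the samples in time $O(Sn)$. Only two FFTs per subsampling group remain.

Accept a bin if $U_0\ne0$ and $U_*/U_0=\sum_i\lambda_ie(k_i/q_i)$ for some $k$. We have $\sum_{j>i}\lambda_j<\lambda_i/q_i$, and distinct $q_i$-th roots of unity are at least $4/q_i$ apart. So the only possible $k$ is found in time $O(n)$ by rounding one coordinate at a time.

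Visit the bins in the same order as GFast, using a priority queue to skip bins that have not changed. There are $O(S)$ tests and updates, each costing $O(n+\log S)$.

Singletons are always accepted. The bin contents met in GFast's run do not depend on the weights. A bin with $U_0\ne0$ that GFast rejects has $|U_i|\ne|U_0|$ for some $i$, so it is accepted with a given $k$ with probability at most $N^{-3}$. A union bound over $O(S)$ tests and $N$ frequencies finishes the proof. ∎

### A.3 Proof of Proposition 2

*One pair of frequencies.* Write $|\theta|_{\mathbb T}$ for the distance from $\theta$ to the nearest integer. We have

$$|\mathcal D_L(\theta)|\le\min\{1,\ 1/(2L|\theta|_{\mathbb T})\},\qquad|\mathcal D_L(\theta)|\ge2/\pi\ \text{ if }|\theta|_{\mathbb T}\le1/(2L).$$

Let $k'-k$ have order $o>1$. The squared ratio in $V_b(k)$ is a product of independent factors, one for each direction.

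For an aliasing direction of length $p$, the Sylow $p$-subgroup has exponent dividing $p$. The factor is then the indicator of $\chi_{k'-k}(v_i)=1$. Its mean is $1/p$ if $p\mid o$, and $1$ otherwise.

For a direction uniform in $G$, the difference $\Delta=\theta_i(k')-\theta_i(k)$ is uniform on the multiples of $1/o$ modulo $1$. The factor is $1$ if $\Delta=0$. Otherwise it is at most $(\pi^2/4)\,\psi(|\Delta|_{\mathbb T})$, where $\psi(y)=\min\{1,(L_iy)^{-2}\}$. Since $\psi$ is nonincreasing, the mean is at most

$$\frac1o+\frac{\pi^2}{2}\int_0^\infty\psi(y)\,dy\le\frac1o+\frac{10}{L_i}.$$

This is at most $3/4$ for a short direction and at most $11/\min(o,L)$ for a long one.

Put $\mu(k)=|R[k]|^2/\|R\|^2$. It remains to choose the $b(k)$ so that

$$\sum_{k\text{ heavy}}\ \sum_{k'\ne k}\mu(k')\,\min(o,L)^{-d}\prod_{p\mid o}p^{-de_p}\le2X,\tag{4}$$

where $L$ and the $e_p$ belong to the design $b(k)$.

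*Choosing the design.* Let $k_p$ be the Sylow $p$-component of $k$, for each prime $p\mid N$. Write $k_I$ for the components in a set $I$ of primes, and use $\mu$ also for marginal and conditional laws. For $\mu(k)>0$, put

$$a_p(k)=1/\mu(k_p\mid k_{<p}),\qquad\text{so that}\qquad\prod_pa_p(k)=1/\mu(k).$$

Let $e_p$ be the largest integer with $p^{de_p}\le a_p(k)$, and let $b(k)=\prod_pp^{e_p}$. For heavy $k$ we have $b(k)^d\le1/\mu(k)\le X^d$, as required.

For a set $I$ of primes, define

$$\pi_I(k)=\mu(k_I)\prod_{p\notin I}a_p(k)^{-1}.$$

Then $\sum_k\pi_I(k)\le1$. To see this, define the conditional laws arbitrarily where the condition has probability zero. Fix $k_I$ and sum over the other components, largest prime first. Each conditional law sums to $1$, which leaves $\sum_{k_I}\mu(k_I)=1$.

*Pairs with $o\le L$.* Let $I$ be the set of primes not dividing $o$, so that $k'_I=k_I$. The weight of $\mu(k')$ in (4) is at most

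$$\prod_{p\mid o}p^{-d(e_p+1)}\le\prod_{p\notin I}a_p(k)^{-1}.$$

For fixed $k$ and $o$, these pairs contribute at most $\pi_I(k)$. The set $I$ depends only on $o$, and $o\le L\le X$. The total is at most $X$.

*Pairs with $o>L$.* Let $I$ be the set of primes that divide $b=b(k)$ but not $o$. Again $k'_I=k_I$. Since $(Lb)^{-d}\le X^{-d}\le\mu(k)$, the weight is

$$(Lb)^{-d}\prod_{p\in I}p^{de_p}\le\mu(k)\prod_{p\in I}a_p(k)=\prod_{p\notin I}a_p(k)^{-1}.$$

For fixed $k$ and $I$, these pairs contribute at most $\pi_I(k)$. Every set that occurs satisfies $\prod_{p\in I}p\le X$, so there are at most $X$ such sets. The total is again at most $X$, which proves (4). ∎

### A.4 Proof of Theorem 2

Set

$$d=\max\big\{1,\big\lceil\sqrt{\log S/\log\Lambda}\,\big\rceil\big\},\qquad\epsilon'=\epsilon/6,\qquad\alpha=\epsilon'^2/1280,\qquad X_0=\lceil(S/\alpha)^{1/d}\rceil.$$

Call a quantity *small* if it is at most $(S^{1/d}\Lambda^d/\epsilon)^{O(1)}$. The bound in the theorem is $S$ times a small factor.

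**Lemma 4.** *Let $s\le S$. Suppose that either (i) no alphabet is divisible by $p^2$ for a prime $p\le X_0$, or (ii) $s$ is small. Fix $f$, a list $Z$ of at most $2S$ terms and an unknown set $K_1$ of at most $2s$ frequencies. Put $R=F-Z$. A nonadaptive routine returns, with probability at least $1-\beta'$, a list $Y$ with*

$$\|(Y-R)_{K_1\cup\operatorname{supp}Y}\|\le\epsilon'(\|R\|+\eta\|F\|).$$

*Up to a small factor times $\log(1/\beta')$, it uses $s$ samples and $s+|Z|$ time.*

*Proof.* We first describe one run in case (i), assuming exact access to $r$. Put $X=\lceil(s/\alpha)^{1/d}\rceil\le X_0$. Let $P=O(\log N)$ be the number of offsets in the list consisting of $0$ and all $2^t\mathbf e_i$ with $0\le t\le\lceil\log q_i\rceil$. Choose the least $D$ with

$$32PX\cdot11^d(3/4)^D\le\alpha.$$

Then $40^D$ is small, and each design has $s$ times a small number of points.

*Location.* For every design, compute the bins at a uniform point $x$ plus each of the $P$ offsets. At a uniform point $y$, orthogonality of characters shows that $U_{j(k)}(y)/W_{j(k)}(k)$ differs from $R[k]\chi_k(y)$ by an error of mean square $V_b(k)$. Hence all $P$ errors are at most $|R[k]|/4$, except with probability at most $16PV_b(k)/|R[k]|^2$.

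In that event, ratios of bin values give each $2^tk_i/q_i$ modulo $1$ to within $1/12$. These estimates determine $k_i$. Indeed, suppose that $k_i/q_i$ is known to within $2^{-t}/12$. The next estimate offers candidates spaced $2^{-t-1}$ apart, and the nearest one is accurate to within $2^{-t-1}/12$.

Apply this rule in every bin, and keep the result only if that bin is its home bin. Let $\mathcal L$ be the list from all designs. By Proposition 2, the expected energy of the heavy frequencies outside $\mathcal L$ is at most $\alpha\|R\|^2$. The members of $K_1$ that are not heavy have total energy at most $2sX^{-d}\|R\|^2\le2\alpha\|R\|^2$.

*Estimation.* For $k\in\mathcal L$, take the first design $b$ that proposed it. Let $Y[k]$ be the average of

$$U_{j(k)}(y)\,\overline{\chi_k(y)}/W_{j(k)}(k)$$

over $P'=\lceil X3^{d+D}/\alpha\rceil$ fresh uniform points $y$, shared by all bins. This estimate is unbiased and has variance $V_b(k)/P'$. Set $Y=0$ outside $\mathcal L$.

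We have $|W_{j(k)}(k)|^{-2}\le3^{d+D}$, and Parseval's identity gives $\sum_j|W_j(k')|^2=1$. Each bin proposes at most one frequency, so the $V_b(k)$ of one design sum to at most $3^{d+D}\|R\|^2$. The total variance is therefore at most $\alpha\|R\|^2$. Altogether,

$$\mathbb E\|(Y-R)_{K_1\cup\mathcal L}\|^2\le4\alpha\|R\|^2.\tag{5}$$

In case (ii), use a single design with only short directions, and the least $D$ with $32Ps(3/4)^D\le\alpha$. The bound for short directions in Appendix A.3 holds in every group. Each $k\in K_1$ thus has expected interference at most $(3/4)^D\|R\|^2$, and the same argument gives (5).

*Subtraction.* We must evaluate the terms of $Z$ on shifted designs. Treat each of the $40^D$ combinations of short directions as a separate shift. In a long direction, write

$$e(t\theta_i(k))=e(tj_i(k)/L)\exp(\mathrm i\,y_i(k)\,t/L),\qquad|y_i(k)|\le\pi.$$

Truncating the second exponential after $h$ terms gives an error of at most $\pi^h/h!$.

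Multiplying over the long directions gives $h^d$ summands. Each is a function of $k$, times a function of $t$, times a character of the grid formed by the long and aliasing directions. So each summand is evaluated for all of $Z$ by one inverse FFT. With $h=O(\log(Sd/\xi))$, every value of $r$, and hence every bin, is accurate to within $\xi\|Z\|$.

By $|a+b|^2\le2|a|^2+2|b|^2$, this error at most doubles the location and estimation bounds, and adds $O(P3^{d+D}\xi^2\|Z\|^2)$ for each frequency that is heavy, listed or in $K_1$. Choose $\xi$ so that these additions total at most $\alpha\eta^2\|Z\|^2$. This needs $\log(1/\xi)=O(\Lambda)$, so $h^d$ is small. Since $\|Z\|^2\le2\|R\|^2+2\|F\|^2$, the right side of (5) becomes at most

$$10\alpha(\|R\|^2+\eta^2\|F\|^2).$$

*Amplification.* Call a run good if its squared error is at most $16$ times this bound. Among $J=O(\log(1/\beta'))$ independent runs, at least $7J/8$ are good with probability at least $1-\beta'$.

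Keep the frequencies listed by more than half of the runs. For each one, take the medians of the real and imaginary parts over the runs that list it. The real error of a kept frequency is matched or exceeded in at least $J/4$ of those runs, hence in at least $J/8$ good runs. The same holds for its imaginary error. A discarded member of $K_1$ is missing from at least $3J/8$ good runs.

Summing over frequencies, the final squared error is at most $8/J$ times the sum of the squared errors of the good runs. This is at most $1280\alpha(\|R\|^2+\eta^2\|F\|^2)$, as required. ∎

**Lemma 5.** *Let $|K|\le s$. Suppose that $\tilde F$ is supported on a set $T\supseteq K$ and that $\|(\tilde F-F)_T\|\le\Delta$. If $Z$ consists of the $s$ largest entries of $\tilde F$, then $\|F-Z\|\le\|F_{K^c}\|+2\Delta$.*

*Proof.* Put $F^*=\tilde F+F_{T^c}$, so that $\|F^*-F\|\le\Delta$. The vector $Z$ is a restriction of $F^*$ with $\|Z\|\ge\|F^*_K\|$. Hence $\|F^*-Z\|\le\|F^*_{K^c}\|\le\|F_{K^c}\|+\Delta$. ∎

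*Proof of Theorem 2.* Let $m_i^*$ be the part of $\bar q_i$ composed of primes at most $X_0$. It is found by trial division. We choose $\mathbf m$ as follows, writing $M=\prod_im_i$.

- If $\prod_im_i^*\le S$, take $\mathbf m=\mathbf m^*$.
- Otherwise, remove prime factors from $\mathbf m^*$ one at a time until $S/X_0<M\le S$.

Under either form of Assumption 1, a given class contains at least $t$ members of $K$ with probability at most $\binom StM^{-t}$. This is at most $2^{-t}$ when $t\ge6S/M$. So, with probability at least $1-\beta/2$, every class contains at most

$$s=\min\{S,\ \lceil6S/M+\log(2S/\beta)\rceil\}$$

members of $K$. Note that $Ms=O(S\Lambda)$. With the first choice of $\mathbf m$, the group $G'$ satisfies condition (i) of Lemma 4. With the second, $s=O(X_0+\Lambda)$ satisfies condition (ii).

One FFT of the $M$ samples on $x+H$ gives $f_u(x)$ for all classes $u$. We can therefore run Lemma 4 on all classes at once, with common sample points.

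Fix a class. Let $F_u$ be the transform of $f_u$, let $K_u$ be its share of $K$, and put $t_u=\|(F_u)_{K_u^c}\|$. Start with $Z=0$. In each round, apply Lemma 4 with fresh coins and $K_1=K_u\cup\operatorname{supp}Z$, and replace $Z$ by the $s$ largest entries of $Z+Y$. By Lemma 5, the new residual satisfies

$$\|R_{\rm new}\|\le t_u+2\epsilon'(\|R\|+\eta\|F_u\|)\le t_u+\tfrac12\|R\|+\tfrac12\eta\|F_u\|.$$

After $\lceil\log(1/\eta)\rceil$ rounds, $\|R\|\le2t_u+2\eta\|F_u\|$. One more round, without pruning, gives $\tilde F_u$ supported on a set $T_u\supseteq K_u$ with

$$\|(\tilde F_u-F_u)_{T_u}\|\le\epsilon'(2t_u+3\eta\|F_u\|).$$

With $\log(1/\beta')=O(\Lambda)$, all rounds succeed in all classes with probability at least $1-\beta/2$.

Combine the classes. By Minkowski's inequality, the resulting vector is supported on a set containing $K$, and its error on that set is at most $\epsilon'(2\|F_{K^c}\|+3\eta\|F\|)$. Keep its $S$ largest entries. Lemma 5 and $\epsilon'=\epsilon/6$ give the stated guarantee. The total cost is $Ms$ times a small factor. ∎

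### A.5 Proof of Corollary 1

Use the classes and the bound $s$ from Appendix A.4. Let $c\rho$ be the minimum distance in $\mathcal X\cup\{0\}$, so that $c\le1$ is a positive constant. Take $\epsilon'=c/17$ and $\eta=1/(4S)$.

We maintain in each class an estimate $Z$ with entries in $\mathcal X\cup\{0\}$, at most $w$ of which are wrong. Initially $Z=0$ and $w=s$. The estimate always has at most $2s$ terms.

In a stage with parameter $w\ge1$, query each required point $g$ times and average. Reuse the average if the point recurs during the stage. Class $u$ then sees a function $f_u+\zeta_u$ on $G'$, where $\zeta_u$ is independent of the algorithm's coins and has $\mathcal{CN}(0,\nu^2/(Mg))$ values.

For a suitable $g=O(1+\Lambda S/(Mw))$, all $N$ values $\zeta_u(x)$ have modulus at most $\epsilon'\rho\sqrt w$, except with probability $\beta/(8\Lambda)$. By Parseval's identity, the transform of $\zeta_u$ then has norm at most $\epsilon'\rho\sqrt w$.

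Apply Lemma 4 to $f_u+\zeta_u$ with sparsity parameter $w$, taking $K_1$ to be the set of wrong entries. The residual has norm at most $3\rho\sqrt w$, and the term involving $\eta$ is at most $\rho$. Outside $K_1\cup\operatorname{supp}Y$ we have $Z+Y=F_u$. Hence

$$\|Z+Y-F_u\|\le4\epsilon'\rho\sqrt w+\epsilon'\rho\sqrt w=5\epsilon'\rho\sqrt w.$$

Round $Z+Y$ to $\mathcal X\cup\{0\}$. An entry is rounded wrongly only if its error is at least $c\rho/2$. So at most $100\epsilon'^2w/c^2<w/2$ entries remain wrong, and we may replace $w$ by $\lfloor w/2\rfloor$.

After at most $1+\log s\le\Lambda$ stages, no wrong entry remains. Each stage costs $Mgw+Ms=O(S\Lambda)$ times a small factor. A union bound over the class loads, the noise and the calls to Lemma 4, with $\log(1/\beta')=O(\Lambda)$, gives failure probability at most $\beta$. ∎
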